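# Certifying free energy differences in polynomial time with feedback

Claude

*Autonomous unpublished manuscript*

Confidence bounds for the Jarzynski estimator assume that every trial starts from equilibrium, and they can require a number of trials exponential in the work range of the instrument. We show that a simple feedback rule certifies the whole free energy profile from one system that need never be prepared in equilibrium. The time needed is polynomial in the work range and in a joint relaxation time. This time can be short even when the system is kinetically trapped at every fixed value of the control. The error is of order $N^{-1/2}$ after $N$ time steps, and its prefactor is optimal up to a logarithm. We also construct systems that feedback measures in polynomial time, but on which every open-loop experiment needs exponential time, whatever its protocols and estimator. The key step is an inequality for visit counts that holds at every bias, including biases at which the dynamics mix exponentially slowly.

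## I. INTRODUCTION

A pulling experiment moves a control parameter along a schedule and records the work $W$. If the system starts in equilibrium, the Jarzynski equality [1],

$$e^{-\beta\Delta F}=\langle e^{-\beta W}\rangle,\qquad \beta=1/k_BT, \tag{1}$$

turns repeated trials into an estimate of the free energy difference $\Delta F$. Rajaganapathy, Hua, and Salapaka [2] obtained finite-sample confidence bounds for this estimate. They need only the range of the work, which they note can be read off the limits of the instrument. However, if the largest force times the distance travelled is $Lk_BT$, their Bernstein bound contains a term of order $e^{L}$ divided by the number of trials.

The exponential cost of averaging rare work values is well understood [3–5]. Recent results characterize the sample size needed for one-sided data [6], and give finite-sample bounds for the Bennett and multistate estimators [7]. In all of these, the distributions that generate the data are fixed. Feedback changes those distributions and obeys its own fluctuation relations [8], but its value for measurement has been unclear. DNA pulling experiments show that feedback can lower the dissipation without improving the estimate of $\Delta F$ [9].

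In simulations, expanded ensembles [10,11] make the control parameter a Monte Carlo variable. They work best with a bias equal to the unknown free energy, so the bias is learned by penalizing values already visited [12,13]. The general convergence theory for such learning is asymptotic [14,15]. The polynomial-time guarantees we know assume efficient sampling at every control value [16], or rapid mixing on every initial segment of the control range [17].

Three questions therefore remain. Can the exponential cost be avoided by better open-loop protocols or estimators? Can feedback avoid it? And if the ideally biased dynamics mix quickly, can the ideal bias be found quickly? We prove the following.

1. Rapid mixing at the ideal bias alone suffices. A feedback rule learns the bias and certifies all free energy differences in polynomial time, from a nonequilibrium start (Theorem 1).
2. On some systems of this kind, every open-loop experiment needs exponential time, even with equilibrium preparations at both ends and full observation of the state (Theorem 2).
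3. The width of our bound is optimal among all feedback protocols, up to a constant and a logarithm (Theorem 3).

Section II defines the experiment and the estimator. Section III derives the confidence bounds. Section IV proves the lower bounds on two model systems, and Sec. V discusses scope and limitations.

## II. THE FEEDBACK ESTIMATOR

From here on, energies are in units of $k_BT$. The control takes the values $\lambda=0,1,\dots,L$, and $K:=L+1\ge2$. The state $x$ lies in a standard Borel space. The Hamiltonian $H_\lambda$ defines the canonical distribution

$$\pi_\lambda(dx)=e^{F_\lambda-H_\lambda(x)}\,dx,$$

and $\Delta F=F_L-F_0$.

Time is divided into *ticks*, as in [18]. In each tick the control may first move from $\lambda$ to $\lambda'$, doing work $w=H_{\lambda'}(x)-H_\lambda(x)$. The state then evolves by a Markov kernel $M_{\lambda'}$.

**Assumption 1.**

(a) $|H_{\lambda+1}(x)-H_\lambda(x)|\le1$ for all $x$ and $\lambda<L$.

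(b) Each $M_\lambda$ preserves $\pi_\lambda$.

(c) The work of a step to $\lambda\pm1$ can be read before the step is taken.

(d) The experiment starts at $\lambda=0$, from a distribution bounded by $e^D\pi_0$.

*Note.* Part (a) is the instrument limit of [2], with the travel cut into steps of at most $k_BT$ divided by the largest force. It implies $|F_\lambda-F_{\lambda'}|\le L$. Part (b) does not require detailed balance. For a harmonic trap or cantilever, (c) amounts to reading the force. On a finite state space, (d) allows any initial state $x$, with $D=-\ln\pi_0(x)$.

Let $\|\cdot\|_\lambda$ be the norm of $L^2(\pi_\lambda)$, and let $M_\lambda^*$ be the adjoint of $M_\lambda$ there. For a family of functions $\phi=(\phi_0,\dots,\phi_L)$ of the state, put

$$\mathcal E(\phi):=\sum_{\lambda=0}^{L}\Big(\|\phi_\lambda\|_\lambda^2-\|M_\lambda^*\phi_\lambda\|_\lambda^2\Big)+\frac14\sum_{\lambda=0}^{L-1}\int(\phi_{\lambda+1}-\phi_\lambda)^2\,d(\pi_\lambda\wedge\pi_{\lambda+1}), \tag{2}$$

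where $\wedge$ is the minimum of two measures. The first sum is Fill's Dirichlet form for possibly nonreversible kernels [19].

**Definition 1: Joint relaxation time.** A system has joint relaxation time at most $\tau$ if, for every $\phi$,

$$\min_{c\in\mathbb R}\sum_{\lambda=0}^L\|\phi_\lambda-c\|_\lambda^2\le\tau\,\mathcal E(\phi). \tag{3}$$

For reversible kernels with nonnegative spectrum, the best $\tau$ is within a constant factor of the relaxation time of the ideally biased expanded ensemble. This is the quantity bounded in rapid mixing theorems for simulated tempering [20]. It allows different barriers to be crossed at different values of $\lambda$.

Condition (3) also covers systems that relax at every fixed $\lambda$. Suppose that $\operatorname{Var}_{\pi_\lambda}\phi_\lambda$ is always at most $t_0\ge1$ times the corresponding term in the first sum of (2). The measure $\pi_\lambda\wedge\pi_{\lambda+1}$ has mass at least $e^{-2}$. Comparing the means of $\phi_\lambda$ and $\phi_{\lambda+1}$ by the triangle inequality in its $L^2$ norm then gives $\tau=O(K^2t_0)$.

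A *feedback tick* with bias $b\in\mathbb R^K$ performs the expanded ensemble move [10,11] with the instrument. The controller proposes $\lambda'=\lambda+1$ or $\lambda'=\lambda-1$, each with probability $1/4$, and otherwise stays. It discards proposals outside the range. It reads $w$ and takes the step with probability

$$\min\{1,\;e^{b_{\lambda'}-b_\lambda-w}\}. \tag{4}$$

The state then relaxes. A tick that begins at $\lambda$ counts as a *visit* to $\lambda$.

Given two integers $m$ and $n$, the experiment has three stages.

1. **Learning.** Set $b=0$ and run $K^2$ rounds of $m$ ticks. After each round, subtract 1 from $b_\lambda$ at the value most visited in that round, taking the smallest such value in a tie.
2. **Settling.** Run $m$ further ticks.
3. **Measuring.** Run $n$ ticks, and let $N_\lambda$ be the number of visits to $\lambda$.

The estimator is

$$\hat F_\lambda:=b_\lambda-\ln N_\lambda,\qquad \Delta\hat F:=\hat F_L-\hat F_0. \tag{5}$$

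The system is never reset, and the control moves by at most one step per tick.

## III. CONFIDENCE BOUNDS

For a bias $b$, define its error

$$u_\lambda:=b_\lambda-F_\lambda-\min_{\lambda'}(b_{\lambda'}-F_{\lambda'})\ge0.$$

Let $\nu$ be the measure on pairs $(x,\lambda)$ that equals $e^{u_\lambda}\pi_\lambda$ at control value $\lambda$. Let $\mu$ be $\nu$ normalized to mass one. A feedback tick preserves $\mu$.

Initially $\max u$ can be as large as $L$, and convergence to $\mu$ can then be exponentially slow. The argument below does not use that convergence while the bias is being learned. It uses the fact that $\nu\ge\pi_\lambda$ at every control value.

### A. Via visit counts at a fixed bias

Let $Q$ be the kernel of the control move, and let $M^*$ act as $M_\lambda^*$ at each $\lambda$. By (4), $Q$ is self-adjoint on $L^2(\nu)$. One tick therefore maps a density $f$ with respect to $\mu$ to $Af$, where $A:=M^*Q$.

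**Lemma 1.** For every bias and every $\phi\in L^2(\nu)$,

$$\|\phi\|_\nu^2-\|A\phi\|_\nu^2\ge\tfrac13\,\mathcal E(\phi).$$

*Proof.* Put $q(\phi):=\langle\phi,(I-Q)\phi\rangle_\nu$ and $r(\phi):=\|\phi\|_\nu^2-\|M^*\phi\|_\nu^2$. Then $r+q$ is the expression (2) with each $\pi_\lambda$ replaced by $e^{u_\lambda}\pi_\lambda$. Since $u\ge0$, we have $r+q\ge\mathcal E$.

The control stays put with probability at least $1/2$, so $0\le Q\le I$ as an operator. Hence

$$\|\phi\|_\nu^2-\|Q\phi\|_\nu^2\ge q(\phi)\ge\|\phi-Q\phi\|_\nu^2.$$

The quadratic form $r$ is nonnegative and at most $\|\cdot\|_\nu^2$. Thus $r(\phi)\le2r(Q\phi)+2q(\phi)$, and

$$\mathcal E(\phi)\le3q(\phi)+2r(Q\phi)\le3\big(\|\phi\|_\nu^2-\|Q\phi\|_\nu^2+r(Q\phi)\big).$$

The last bracket equals $\|\phi\|_\nu^2-\|A\phi\|_\nu^2$. ∎

We turn this into a statement about trajectories by bounding the norm of a tilted transition operator. This is the standard route to deviation inequalities for Markov processes [21,22]. What is particular to the next lemma is that its constant does not depend on the bias.

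**Lemma 2.** Run any fixed number of ticks at a fixed bias. Let the initial distribution, which may have mass less than one, have density $f$ with respect to $\mu$. Let $N_\lambda$ count the visits to $\lambda$, and set $Y_\lambda:=N_\lambda e^{-u_\lambda}$. For $\lambda\ne\lambda'$, $\theta\in(0,1)$, and $s>0$,

$$P\left(Y_\lambda-\frac{Y_{\lambda'}}{1-\theta}\ge\frac{12\tau s}{\theta}\right)\le\|f\|_\mu\,e^{-s}. \tag{6}$$

*Proof.* Fix $\phi$, and put $y=\|\phi_\lambda\|_\lambda$ and $y'=\|\phi_{\lambda'}\|_{\lambda'}$. A constant has the same norm at every control value. So, for any $c$,

$$|y-y'|\le\|\phi_\lambda-c\|_\lambda+\|\phi_{\lambda'}-c\|_{\lambda'}.$$

Using (3) and Lemma 1, we obtain

$$\theta y^2-\frac{\theta\,y'^2}{1-\theta}\le(y-y')^2\le2\tau\mathcal E(\phi)\le6\tau\big(\|\phi\|_\nu^2-\|A\phi\|_\nu^2\big). \tag{7}$$

The first inequality holds because $(1-\theta)y^2-2yy'+y'^2/(1-\theta)$ is a square.

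Let $\mathbb 1_\lambda$ indicate the control value $\lambda$, and define

$$U:=\frac{\theta}{6\tau}\left(e^{-u_\lambda}\mathbb 1_\lambda-\frac{e^{-u_{\lambda'}}}{1-\theta}\mathbb 1_{\lambda'}\right).$$

Since $y^2=e^{-u_\lambda}\|\mathbb 1_\lambda\phi\|_\nu^2$, and likewise for $y'$, inequality (7) gives

$$\|A\phi\|_\nu^2\le\int(1-U)\phi^2\,d\nu\le\|e^{-U/2}\phi\|_\nu^2.$$

Thus $Ae^{U/2}$ is a contraction on $L^2(\nu)$, and hence on $L^2(\mu)$. If $Z_0,\dots,Z_{t-1}$ are the pairs $(x,\lambda)$ at which the ticks begin, then

$$E\exp\Big(\tfrac12\sum_{i<t}U(Z_i)\Big)=\int(Ae^{U/2})^tf\,d\mu\le\|f\|_\mu.$$

The exponent equals $\frac{\theta}{12\tau}\big(Y_\lambda-\frac{Y_{\lambda'}}{1-\theta}\big)$. Markov's inequality gives (6). ∎

The error of (5) is

$$(F_\lambda-F_{\lambda'})-(\hat F_\lambda-\hat F_{\lambda'})=\ln(Y_\lambda/Y_{\lambda'}).$$

Suppose that none of the events in (6) occurs and that $\max Y\ge12\tau s/\theta^2$. Comparing the largest and smallest $Y$ gives $\min Y\ge(1-\theta)^2\max Y$. Therefore

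$$\max_{\lambda,\lambda'}\big|(F_\lambda-F_{\lambda'})-(\hat F_\lambda-\hat F_{\lambda'})\big|\le-2\ln(1-\theta). \tag{8}$$

*Remark.* Some $u_\lambda$ is zero, so $\max Y\ge\min_\lambda N_\lambda$. This makes the familiar check of the visit histogram rigorous. For any fixed bias, the probability that every count reaches $12\tau s/\theta^2$ and yet (8) fails is at most $K^2\|f\|_\mu e^{-s}$.

### B. Learning the bias

By Lemma 2, when the bias is far from ideal, the most visited value is unlikely to be one of the most underweighted. Each update then lowers $\sum_\lambda u_\lambda$, even if the system is stuck in a metastable state.

Fix $\delta\in(0,1)$ and assume from now on that

$$m\ge264\,\tau K\big[D+3K^2\ln K+\ln(2/\delta)\big]. \tag{9}$$

A *history* $h$ of length $j\le K^2$ lists the values at which the bias was lowered in the first $j$ rounds. It determines $b$, $u$, and $\mu$. Let $p_h$ be the distribution of $(x,\lambda)$ after those rounds, restricted to the event that the history is $h$. Its mass is $P(h)$. Write $f_h:=dp_h/d\mu$.

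**Lemma 3.**

(i) For each $j\le K^2$, the sum of $\|f_h\|_\mu$ over histories of length $j$ is at most $G:=\exp(D/2+2K^2\ln K)$.

(ii) With probability at least $1-\delta/2$, learning ends with $\max u<3$.

*Proof.* (i) Let $\tilde\nu_b$ equal $e^{b_\lambda-F_\lambda+F_0}\pi_\lambda$ at control value $\lambda$. This measure is a multiple of $\mu$, so ticks preserve it. Its mass is at most $Ke^L$, because $b\le0$.

The initial distribution is at most $e^D\tilde\nu_0$, and an update decreases $\tilde\nu_b$ by a factor of at most $e$. By induction, $p_h\le e^{D+j}\tilde\nu_b$. It follows that

$$\|f_h\|_\mu^2\le Ke^{D+K^2+L}P(h).$$

There are at most $K^{K^2}$ histories of length $j$. The Cauchy–Schwarz inequality and $K^2+L+\ln K\le3K^2\ln K$ now give (i).

(ii) Call a round *bad* if $\max u\ge2$ during it and the value $\lambda$ selected for lowering has $u_\lambda<1$. Let $\lambda'$ be a maximizer of $u$, chosen from the preceding history. In a bad round, $N_\lambda\ge N_{\lambda'}$ and $N_\lambda\ge m/K$. Hence

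$$Y_\lambda-2Y_{\lambda'}\ge N_\lambda(e^{-1}-2e^{-2})\ge\frac{m}{11K}.$$

Apply Lemma 2 to each $p_h$, with $\theta=1/2$ and $s=m/(264\tau K)$. Sum over $\lambda$, over histories, and over rounds. The probability that any round is bad is at most

$$K^3G\,e^{-m/(264\tau K)}\le\delta/2, \tag{10}$$

by (9).

Suppose that no round is bad. While $\max u\ge2$, each update subtracts 1 from an entry $u_\lambda\ge1$. The minimum remains zero, the maximum does not increase, and $\sum_\lambda u_\lambda$ falls by 1. Initially this sum is at most $KL<K^2$, so $\max u<2$ at some point during learning.

An update made when $\max u<2$ leaves $\max u<3$. An update made when $2\le\max u<3$ does not increase it. Thus $\max u<3$ from that point on. ∎

### C. Combined bound

**Theorem 1.** Let a system satisfy Assumption 1 and have joint relaxation time at most $\tau$. Let $m$ satisfy (9), and suppose that

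$$\theta_n:=\sqrt{\frac{242\,\tau K\ln(4K^2/\delta)}{n}}<1.$$

Then, with probability at least $1-\delta$, simultaneously for all $\lambda$ and $\lambda'$,

$$\big|(F_\lambda-F_{\lambda'})-(\hat F_\lambda-\hat F_{\lambda'})\big|\le\Psi_n:=-2\ln(1-\theta_n). \tag{11}$$

In particular, $|\Delta F-\Delta\hat F|\le\Psi_n$. Any accuracy $\varepsilon\le1$ is reached in a total of

$$N=O\left(\frac{\tau K\ln(K/\delta)}{\varepsilon^2}+\tau K^3\Big[D+K^2\ln K+\ln\frac1\delta\Big]\right) \tag{12}$$

ticks, with an absolute implied constant.

*Proof.* Consider a complete history $h$ that ends with $\max u<3$. If $\phi$ has mean zero under $\mu$, then (3) and Lemma 1 give

$$\|\phi\|_\nu^2=\min_c\|\phi-c\|_\nu^2\le e^3\tau\,\mathcal E(\phi)\le3e^3\tau\big(\|\phi\|_\nu^2-\|A\phi\|_\nu^2\big).$$

The operator $A$ preserves constants and means. Applying this inequality repeatedly, starting from $f_h-P(h)$, shows that the density after settling satisfies

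$$\|A^mf_h\|_\mu\le P(h)+e^{-m/(6e^3\tau)}\|f_h\|_\mu.$$

By Lemma 3(i) and (10), these norms sum to at most 2 over all such histories.

Apply Lemma 2 to the measuring stage, with $\theta=\theta_n$ and $s=\ln(4K^2/\delta)$. The probability that $\max u<3$ and some event in (6) occurs is at most $2K^2e^{-s}=\delta/2$.

When $\max u<3$, the most visited value gives

$$\max Y\ge e^{-3}n/K\ge12\tau s/\theta_n^2,$$

since $12e^3<242$. Lemma 3(ii) and (8) now prove (11).

Finally, $\Psi_n\le3\theta_n$ when $\theta_n\le1/3$, and $N=(K^2+1)m+n$. This gives (12). ∎

*Note.* The protocol can be run without knowing $\tau$ or $D$, for example by giving half of the available time to the measuring stage. Upper bounds on them are needed only to state the confidence interval.

## IV. MODEL SYSTEMS AND LOWER BOUNDS

Both models below obey detailed balance, and their states stay put with probability at least $1/2$ in each tick. Hence $0\le M_\lambda\le I$, and

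$$\|\phi\|_\lambda^2-\|M_\lambda\phi\|_\lambda^2\ge\sum_{\{x,x'\}}\pi_\lambda(x)M_\lambda(x,x')\,[\phi(x)-\phi(x')]^2. \tag{13}$$

### A. A double ratchet

We compare feedback with a deliberately generous class of experiments.

**Definition 2: Open-loop experiment.** An open-loop experiment of size $N$ consists of at most $N$ trials, each of at most $N$ ticks. Each trial starts from a fresh equilibrium sample at either end of the control range. It follows a schedule fixed before that sample is drawn. Schedules may contain arbitrary jumps and may depend on earlier trials. All states and work values are recorded, and a trial may be aborted on the basis of its record.

This class includes forward, reverse, slow, and cyclic pulling.

**Theorem 2.** Let $L=4\ell$ with $\ell\ge10$ an integer. There are two systems with $2\ell+1$ states, obeying Assumption 1(a) and detailed balance, with the following properties.

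(i) Both have joint relaxation time $O(L^4)$. From an equilibrium start, feedback therefore measures $\Delta F$ to any fixed accuracy and confidence in $O(L^9\ln L)$ ticks.

(ii) For every open-loop experiment of size $N\le e^{L/8}/10$ and every estimator, the error in $\Delta F$ is at least $1/3$ with probability at least $2/5$ on one of the two systems.

The construction joins two energy ratchets [23] back to back. Under any fixed schedule, both push the state away from their junction.

*Proof.* Relabel the control as $\lambda\in\{-2\ell,\dots,2\ell\}$, and let $x\in\{-\ell,\dots,\ell\}$. Write $a^+=\max\{a,0\}$, and take $\operatorname{sgn}0=0$. System $\sigma\in\{0,1\}$ has the Hamiltonian

$$H_\lambda(x)=\tfrac12(-1)^x\operatorname{sgn}\lambda-(\lambda-\ell)^+\mathbb 1_{\{x=\ell\}}-(-\lambda-\ell)^+\mathbb 1_{\{x=-\ell\}}+\sigma\mathbb 1_{\{x>0\}}.$$

For neighbors $x,x'$, with $y:=\min\{|x|,|x'|\}$, let

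$$M_\lambda(x,x')=\tfrac14\exp\!\big[-(\ell-(-1)^y\lambda)^+\big]\min\{1,e^{H_\lambda(x)-H_\lambda(x')}\}.$$

The remaining probability stays at $x$. Assumption 1(a) and detailed balance hold. The hopping probabilities, too, change by only a bounded factor per control step.

(i) By (13), $\mathcal E$ dominates the Dirichlet form of a network on the pairs $(x,\lambda)$. Edges in the $x$ direction have conductance $\pi_\lambda(x)M_\lambda(x,x')$. Edges in the $\lambda$ direction have conductance $\frac14\min\{\pi_\lambda(x),\pi_{\lambda+1}(x)\}$. Below, $c$ and $C$ denote positive absolute constants.

For $|\lambda|\le\ell$, we have $\pi_\lambda(x)\ge c/\ell$. On each of the ranges $\lambda\ge\ell$ and $\lambda\le-\ell$, the weight $\pi_\lambda(x)$ is monotone in $\lambda$. The straight path from $(x,\lambda)$ to $(x,0)$ therefore has at most $2\ell$ edges, each of conductance at least $c\min\{\pi_\lambda(x),1/\ell\}$.

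Continue to $(0,0)$, crossing each bond at $\lambda=(-1)^y\ell$, where its barrier vanishes. This takes $O(\ell^2)$ edges, each of conductance at least $c/\ell$. Erase any loops and apply the Cauchy–Schwarz inequality along the path:

$$[\phi_\lambda(x)-\phi_0(0)]^2\le C\left(\frac{\ell}{\pi_\lambda(x)}+\ell^3\right)\mathcal E(\phi).$$

Multiplying by $\pi_\lambda(x)$ and summing over $(x,\lambda)$ gives (3) with $\tau=O(\ell^4)$. The bound on the number of ticks follows from (12).

(ii) At $\lambda=\pm2\ell$, the state $x=\pm\ell$ lies at least $\ell-2$ below every other state in energy. So, in both systems,

$$\pi_{\pm2\ell}(\pm\ell)\ge1-15\ell e^{-\ell}>0.99. \tag{14}$$

Since $F_\lambda=H_\lambda(x)+\ln\pi_\lambda(x)$, the two values of $\Delta F$ differ by more than $2/3$.

Fix a schedule and start at $x=\ell$ or $x=-\ell$. Call a bond *aligned* when $(-1)^y\lambda>0$. The probability of crossing a nonaligned bond in a given tick is at most $e^{-\ell}/2$. Stop the process when it crosses such a bond or reaches $|x|\le1$. Let $q_t(x)$ be the probability that it is at $x$ after $t$ ticks and has not stopped. We claim that

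$$q_t(x)\le\rho(x):=e^{|x|-\ell}\qquad\text{for all }t. \tag{15}$$

This holds at $t=0$. It holds at all times for $|x|=\ell$, where $\rho=1$, and for $|x|\le1$, where $q_t=0$.

Now let $2\le|x|<\ell$. Across an aligned bond at $x$, the outward move lowers the energy by exactly 1, or by at least 1 if it ends at $\pm\ell$. For every aligned neighbor $x'$ of $x$, it follows that

$$\rho(x')M_\lambda(x',x)\le\rho(x)M_\lambda(x,x').$$

With sums taken over aligned neighbors, the induction step is

$$q_{t+1}(x)\le\rho(x)\Big[1-\sum_{x'}M_\lambda(x,x')\Big]+\sum_{x'}\rho(x')M_\lambda(x',x)\le\rho(x).$$

This proves (15). The probability of stopping in any given tick is thus at most

$$\tfrac12e^{-\ell}+\tfrac14[\rho(2)+\rho(-2)]\le5e^{-\ell}.$$

The two systems have the same work values. They also have the same transition probabilities from every state with $|x|\ge2$. By (14), we can couple one trial on the two systems so that the records agree except with probability $(15\ell+5N)e^{-\ell}$. Aborting the trial cannot increase this probability.

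While the records agree, the same next schedule is chosen on both systems. The total variation distance between the complete records is therefore at most

$$N(15\ell+5N)e^{-\ell}\le\tfrac32\ell e^{-\ell/2}+\tfrac1{20}<\tfrac15.$$

No number lies within $1/3$ of both values of $\Delta F$. The two probabilities of an error of at least $1/3$ therefore sum to at least $4/5$. ∎

*Remark.* Feedback escapes (15) because its control moves are correlated with the state. In this example, about half the bonds are nearly closed throughout the range $\lambda\le0$. Mixing on that range is exponentially slow, so guarantees based on extending the control range one value at a time [17] do not apply.

### B. A hub with slow side states

The second model shows that the first term of (12) is necessary, up to a constant and the $\ln K$.

**Theorem 3.** Let $L\ge3$, $\tau\ge26K^2$, $0<\varepsilon\le1/20$, and $0<\delta<1/4$. Consider any feedback protocol that runs one system for $N$ ticks and may observe its full state. Suppose that it estimates all differences $F_\lambda-F_{\lambda'}$ within $\varepsilon$, with probability at least $1-\delta$, for every system satisfying Assumption 1 with $D=2$ and satisfying (3). Then

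$$N\ge\frac{\tau K}{1800\,\varepsilon^2}\ln\frac1{4\delta}.$$

*Proof.* The reference system has a hub state $*$ and side states $j=0,\dots,L$, with

$$H_\lambda(*)=0,\qquad H_\lambda(j)=|\lambda-j|.$$

With $k:=2/\tau$, its only moves are

$$M_\lambda(j,*)=k,\qquad M_\lambda(*,j)=ke^{-H_\lambda(j)}.$$

System $i$ is defined in the same way, except that $e^{-H_\lambda(i)}$ is multiplied by $1-10\varepsilon$ for all $\lambda$. All systems start at the hub. Since $\sum_je^{-|\lambda-j|}<2.2$, we have $\pi_\lambda(*)\ge1/3.2$, so $D=2$ is admissible.

To check (3), put $g_\lambda:=\phi_\lambda(*)$. Then

$$\sum_\lambda\|\phi_\lambda-g_0\|_\lambda^2\le2\sum_\lambda\|\phi_\lambda-g_\lambda\|_\lambda^2+2K^2\sum_{\lambda<L}(g_{\lambda+1}-g_\lambda)^2.$$

By (2) and (13), the right side is at most $\max\{2/k,\,26K^2\}\,\mathcal E(\phi)=\tau\mathcal E(\phi)$.

Passing from the reference system to system $i$ raises $F_\lambda$ by $-\ln[1-10\varepsilon\pi_\lambda(i)]$, with $\pi_\lambda$ taken in the reference system. Choose $\lambda'$ with $|\lambda'-i|\ge2$. Then $\pi_i(i)\ge1/3.2$ and $\pi_{\lambda'}(i)\le e^{-2}/2$. Hence $F_i-F_{\lambda'}$ changes by more than $2\varepsilon$. The protocol thus distinguishes each system $i$ from the reference, with both error probabilities at most $\delta$.

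The work values are the same in all systems, and the kernels differ only at the hub. There, put $p=ke^{-|\lambda-i|}$. The relative entropy of the reference transition with respect to that of system $i$ is at most the $\chi^2$ divergence, which is at most

$$\frac{(10\varepsilon p)^2}{p/2}+\frac{(10\varepsilon p)^2}{1/2}\le400\varepsilon^2p.$$

For every $\lambda$, these bounds sum over $i$ to at most $1800\varepsilon^2/\tau$. By the chain rule, there is an $i$ for which the complete records have relative entropy

$$\kappa\le\frac{1800N\varepsilon^2}{\tau K}.$$

The Bretagnolle–Huber inequality [24] states that the two error probabilities of any test sum to at least $\frac12e^{-\kappa}$. Therefore $2\delta\ge\frac12e^{-\kappa}$, which is the claim. ∎

## V. DISCUSSION

Theorem 2 shows that the exponential dependence on the work range in [2] cannot be removed, in the worst case, by any estimator or open-loop protocol. Theorem 1 shows that feedback replaces it by a polynomial whenever the joint relaxation time is polynomial. The gain from feedback can therefore be exponential.

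Theorem 1 also applies to simulation. Any proof that an expanded ensemble mixes rapidly with ideal weights now yields a polynomial-time procedure for finding those weights. Assumption 1(a) enters that theorem only through the bound $L$ on the range of $F_\lambda$, so unbounded forces are allowed when this range is known.

The results have limits. The bound is of no use when $\tau$ is itself exponential, as for a two-state molecule with a high barrier at coexistence. Theorem 3 shows that some dependence on $\tau$ is unavoidable. Our constants are conservative, and the powers of $K$ in the learning cost are probably not optimal. We have also assumed that the controller reads the work without noise or delay. Treating those two effects is the main step needed before a laboratory test.
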